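# APPROXIMATE SUBSPACE TRACKING FOR WORST-CASE DATA IN SUBQUADRATIC AMORTIZED TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fast trackers of an $L$-dimensional subspace need $O(NL)$ operations per sample, but they are not guaranteed to follow the $N\times N$ data covariance matrix at every instant. Methods with this guarantee need about $N^2$ operations. We show that the quadratic cost can be avoided by using fast matrix multiplication, of exponent $\omega\le2.372$.

For a growing or exponential window, our randomized algorithm returns *all* $N$ eigenvalues to relative accuracy $\varepsilon$ after every sample, at amortized cost $\tilde O(N^{\omega-1})$. The notation hides powers of $1/\varepsilon$ and logarithms of $N$ and of the dynamic range. If downdates are allowed, the error is $\varepsilon$ times the current norm. Without downdates, and for $L\le N^{1/(\omega-1)}$, we also maintain orthonormal signal and noise bases, the latter in factored form, at cost $\tilde O(N^{\omega-1}+NL)$. The power they capture is within a factor $1\pm\varepsilon$ of optimal. Conversely, a tracker of one noise vector with cost $\tilde O(N^a)$, $a\ge1$, yields high-accuracy matrix multiplication with exponent $1+a$.

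No statistical model or eigenvalue gap is needed for these results. The data are arbitrary but fixed in advance, and real arithmetic is exact.

## 1. INTRODUCTION

### 1.1 Problem definition

We are given a symmetric matrix $R(0)$ and receive vectors $y(n)\in\mathbb R^N$ one at a time. We consider two models, each with a known bound $\kappa$.

**Model I** (growing or exponential window). For some $0<\beta\le1$,

$$R(n)=\beta R(n-1)+y(n)y^t(n),\tag{1}$$

and every $R(n)$ is positive definite with condition number at most $\kappa$.

**Model II** (updates and downdates, as in a sliding window). With arbitrary signs,

$$R(n)=R(n-1)\pm y(n)y^t(n),\qquad 1\le\|R(n)\|\le\kappa.\tag{2}$$

Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $R(n)$. As in [1], the signal and noise subspaces are those of the $L$ largest and the $L$ smallest eigenvalues. Our question is the following.

> *Can the eigenvalues and the two subspaces be approximated after every sample, for every data sequence, with substantially fewer than $N^2$ operations per sample?*

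Fix $\omega\in(2,3]$ such that $d\times d$ matrices can be multiplied in $O(d^\omega)$ operations. One may take $\omega=2.372$ [2]. Real arithmetic, square roots, comparisons and Gaussian draws have unit cost. For $0<\varepsilon<1$, the symbol $\tilde O$ hides a power of $\varepsilon^{-1}\log(N\kappa)$ whose degree depends only on $\omega$.

The data do not depend on the algorithm's random choices. Theorems 1–3 are meant in the following sense. On any $N$ consecutive samples, with probability at least $1-N^{-10}$, all outputs have the stated accuracy and the average cost per sample is as stated. The output at time $n$ is produced before $y(n+1)$ is read.

### 1.2 Literature review

Doukopoulos and Moustakides [1] classify trackers by cost. Their *high complexity* class starts at $N^2$ operations per sample. Up to logarithms, this is the cost of updating an eigendecomposition [3, 4] or, generically, a characteristic polynomial [5].

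The *medium* and *low complexity* classes contain Karasalo's method [6] and the $O(NL)$ Fast Data Projection Method (FDPM) of [1], which treats both subspace types. Their accuracy depends on the data. Small sketches do have worst-case guarantees, but with errors proportional to the trace [7] or the Frobenius norm [8]. Regret bounds in linear memory [9] control a sum over time, not the estimate at a given instant. In fact, a small constant error in the top eigenvector requires quadratic memory on arbitrary streams [10]. We use $\tilde O(N^2)$ memory.

The closest work is that of Adil and Saranurak [11]. They maintain an approximate top eigenvector in nearly linear total time when all updates are *downdates*. Applied to $cI-R(n)$, this gives one noise vector for a growing window, with additive error $\varepsilon c$. Relative accuracy then costs a power of $\kappa$, and the signal subspace is not covered. To our knowledge, no algorithm of cost $N^{2-\Omega(1)}$ was known even for a $1\pm\varepsilon$ approximation of $\lambda_1$ alone, in either model.

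Our starting point is the fact behind the Householder step of FDPM: one sample interacts with only one direction of a given subspace. The same fact underlies deflation [3] and the averaging of eigenvalues into spherical subspaces [6, 12]. We combine it with oblivious subspace embeddings [13] and with rebuilding at geometric time scales [14]. Section 3.2 uses an idea from [11], that the failure of a random candidate certifies progress. The lower bounds of Section 4 have precedents for exact kernel computation [15] and for dynamic regression [16].

## 2. FAST EIGENVALUE TRACKING

### 2.1 Preliminaries

We use three known facts.

**(F1)** For a symmetric $d\times d$ matrix $A$ and $\eta>0$, one can compute an orthogonal $Q$ and a diagonal $D$ with

$$A\preceq QDQ^t\preceq A+\eta I$$

in $d^\omega\,\mathrm{polylog}(d+\|A\|/\eta)$ operations. This is backward stable diagonalization [17, 18], followed by a QR factorization and a shift of $D$. We call it *diagonalizing with tolerance $\eta$*. To obtain $b$ accurate bits, it suffices to have any routine that multiplies matrices to $\mathrm{poly}(b,\log d)$ bits [17, 19].

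**(F2)** The singular values of a standard Gaussian $s\times k$ matrix, $s\ge k$, lie within $\sqrt k+\sqrt\ell$ of $\sqrt s$, except with probability $2e^{-\ell/2}$ [20].

**(F3)** For a $d\times d$ matrix $A\succeq0$, $O(\delta^{-1}(\ell+\log d))$ power iterations from a random start give a unit $x$ with $x^tAx\ge e^{-\delta}\lambda_1(A)$, except with probability $e^{-\ell}$ [21].

We take $\ell$ to be a large constant times $\log(N\kappa/\varepsilon)$. A union bound then covers all uses of (F2) and (F3).

Divide time into *epochs* of length $k_0$, the largest power of two not exceeding $N$. At the start of each epoch we form $R$ explicitly, by one matrix product, and reset the clock to $n=0$.

In Model II put $A(n)=R(n)$. In Model I put

$$A(n)=\beta^{-n}\frac{N\kappa}{\operatorname{tr}R(0)}R(n)$$

and rescale the samples accordingly, so that $A(n)=A(n-1)+y(n)y^t(n)$. Fewer than $N$ samples are added during the epoch, so $\lambda_N(A(n))\le\lambda_1(A(0))\le N\kappa$. Thus in Model I

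$$I\preceq A(n)\preceq\Gamma I,\qquad \Gamma=N\kappa^2.\tag{3}$$

In both models $1\le\|A(n)\|\le\Gamma$.

### 2.2 Compressing a matrix before the samples arrive

The next $k$ samples interact with at most $k$ directions of each eigenspace. These directions are not yet known, but a random map preserves their geometry. Given a symmetric $d\times d$ matrix $A$, an integer $k$ and $\delta\le1/10$, the *compression* of $A$ is computed as follows.

1. Diagonalize $A$ with tolerance $\delta$.
2. Leave the $\min(k,d)$ eigenvalues of largest magnitude unchanged, and let $\mathcal E_0$ be the span of their eigenvectors. Round the others towards zero onto the grid $\{0\}\cup\{\pm\delta(1+\delta)^i:i\ge0\}$. Let $\theta_1,\dots,\theta_m$ be the distinct rounded values and $\mathcal E_1,\dots,\mathcal E_m$ their eigenspaces.
3. Put $s=\lceil2(k+\ell)/\delta^2\rceil$. If $\dim\mathcal E_b>s$, map $\mathcal E_b$ to $\mathbb R^s$ by a matrix $G_b$ with independent $\mathcal N(0,1/s)$ entries, and set aside $\dim\mathcal E_b-s$ copies of $\theta_b$. Map every other $\mathcal E_b$ to its eigenvector coordinates.

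The result is a linear map $\Pi$, a diagonal matrix $A'$ of retained eigenvalues, and a diagonal matrix $Z$ of eigenvalues set aside. If $\|A\|=O(\Gamma)$, then $m=\tilde O(1)$ and $A'$ has size at most $k+ms=\tilde O(k)$.

**Lemma 1** *Fix a subspace $\mathcal Y$ of dimension at most $k$. Except with probability $2me^{-\ell/2}$, there is a $d\times d$ matrix $T$, with singular values in $[1-\delta,1+\delta]$ and $Ty=(\Pi y,0)$ for $y\in\mathcal Y$, such that every symmetric $\Delta$ with range in $\mathcal Y$ satisfies*

$$(A'+\Pi\Delta\Pi^t)\oplus Z=T(A+\Delta+E)T^t,\tag{4}$$

*where $\|E\|\le5\delta(1+\|A+\Delta\|)$. If $A,\Delta\succeq0$, then also $A',Z\succeq0$ and $\pm E\preceq5\delta(I+A+\Delta)$.*

**Proof:** Let $\mathcal W_b$ be the projection of $\mathcal Y$ on $\mathcal E_b$. By (F2), the singular values of each $G_b$ on $\mathcal W_b$ lie in $[1-\delta,1+\delta]$. Pad $\mathbb R^s$ with zeros to dimension $\dim\mathcal E_b$. Let $T_b$ agree with $G_b$ on $\mathcal W_b$ and map the orthogonal complement of $\mathcal W_b$ isometrically onto that of $G_b\mathcal W_b$. On uncompressed blocks let $T_b$ be the coordinate map. Put $T=\bigoplus_bT_b$, with the padded coordinates listed last.

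Then (4) holds with $A+E=T^{-1}(A'\oplus Z)T^{-t}$. This matrix is block diagonal. It equals $QDQ^t$ on $\mathcal E_0$ and $\theta_b(T_b^tT_b)^{-1}$ on $\mathcal E_b$.

Let $B$ be zero on $\mathcal E_0$ and $|\theta_b|I$ on $\mathcal E_b$. Adding the errors of embedding, rounding and diagonalization gives

$$\pm E\preceq3\delta B+\delta(I+B)+\delta I\preceq4\delta(I+B).$$

Since $\Delta$ has rank at most $k$, the $(k+1)$-st singular value of $A$ is at most $\|A+\Delta\|$. Hence $\|B\|\le\|A+\Delta\|+\delta$. If $A,\Delta\succeq0$, then $D\succeq0$ and $B\preceq QDQ^t\preceq A+\Delta+\delta I$. Both bounds follow. ∎

### 2.3 The multilevel algorithm

Let $k_j=k_0/2^j$ for $0\le j\le J=\log_2k_0$. Level $j$ stores a matrix $A_j$, a map $\Pi_j$ defined on $\mathbb R^N$, and a diagonal matrix $Z_j$. Level 0 has $A_0=A(0)$, $\Pi_0=I$ and $Z_0$ empty. If level $j$ was last built at time $n_j$, define

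$$A_j(n)=A_j+\Pi_j\big(A(n)-A(n_j)\big)\Pi_j^t.\tag{5}$$

At time $n$ we rebuild, in increasing order, every level $j\ge1$ for which $k_j$ divides $n$. We evaluate $A_{j-1}(n)$ from the stored samples, compress it with $k=k_j$ and fresh random matrices, and set

$$A_j=A',\qquad\Pi_j=\Pi\,\Pi_{j-1},\qquad Z_j=Z\oplus Z_{j-1}.\tag{6}$$

Level $J$ is rebuilt at every step. The estimates $\hat\lambda_i$ are the sorted entries of $A_J\oplus Z_J$, returned to the original scale. Observe that a new sample need not pass through the large levels, because their maps have been multiplied together in advance.

**Theorem 1** *The algorithm costs $\tilde O(N^{\omega-1})$ operations per sample. At every instant:*

*(a) In Model I, $|\hat\lambda_i-\lambda_i|\le\varepsilon\lambda_i$ for all $i$.*

*(b) In Model II, $|\hat\lambda_i-\lambda_i|\le\varepsilon\|R(n)\|$ for all $i$.*

*(c) In either model, let the vector $a$ be fixed in advance. If $\lambda_L-\lambda_{L+1}\ge\varepsilon\|R(n)\|$, then $\tilde O(N)$ further operations give the squared norm of the projection of $a$ on the signal subspace, within $\varepsilon\|a\|^2$.*

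**Proof:** Take $\delta=c\varepsilon^2/\log N$ with $c$ a small constant, and consider the $N\times N$ matrices $C_j=A_j(n)\oplus Z_j$. Thus $C_0=A(n)$ and $C_J$ is the output.

When level $j$ is built, let $\mathcal Y$ be the image under $\Pi_{j-1}$ of the span of $a$ and the next $k_j-1$ samples. This subspace is independent of the fresh random matrices. Apply Lemma 1, extending $T$ by the identity and $E$ by zero. Until the next rebuild,

$$C_j=T_j(C_{j-1}+E_j)T_j^t.$$

By Ostrowski's theorem, congruence by $T_j$ multiplies each ordered eigenvalue by a number in $[(1-\delta)^2,(1+\delta)^2]$. In Model I we have $\pm E_j\preceq5\delta(I+C_{j-1})$, and so

$$|\lambda_i(C_j)-\lambda_i(C_{j-1})|\le10\delta\,(1+\lambda_i(C_{j-1})).$$

Iterating over the $J$ levels and using $\lambda_i(C_0)\ge1$ gives (a).

In either model, the orthogonal polar factor $O_j$ of $T_j$ satisfies

$$\|O_j^tC_jO_j-C_{j-1}\|\le10\delta\,(1+\|C_{j-1}\|).$$

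With $W=O_J\cdots O_1$ we obtain $\|W^tC_JW-C_0\|=O(J\delta)\|C_0\|$. This gives (b), and shows that all norms remain $O(\Gamma)$.

The vector $(\Pi_Ja,0)=T_J\cdots T_1a$ is within $O(J\delta)\|a\|$ of $Wa$. Under the gap condition, the Davis–Kahan theorem shows that the signal projectors of $W^tC_JW$ and $C_0$ differ in norm by $O(J\delta/\varepsilon)$. Summing the squares of the coordinates of $(\Pi_Ja,0)$ that belong to the $L$ largest entries of $C_J$ therefore gives (c).

A rebuild of level $j$ involves one diagonalization of size $\tilde O(k_j)$, and a few products with one dimension $N$ and two dimensions $\tilde O(k_j)$. It costs $\tilde O(Nk_j^{\omega-1})$ and occurs once in $k_j$ samples. The average cost is $\sum_j\tilde O(Nk_j^{\omega-2})=\tilde O(N^{\omega-1})$. ∎

## 3. FAST SUBSPACE TRACKING

We now construct orthonormal bases in Model I. In this section we assume $L<N$ and $L^{\omega-1}\le N$. An $L\times L$ diagonalization then costs $\tilde O(NL)$, and an $N\times L$ by $L\times L$ product costs $O(N^2)$.

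### 3.1 Signal subspace tracking

New samples never reduce the power captured by a fixed basis. A basis therefore needs only occasional repair, and Theorem 1 tells us when.

**Theorem 2** *In Model I, for $L^{\omega-1}\le N$, one can maintain an orthonormal $N\times L$ matrix $U(n)$ with*

$$\lambda_i\big(U^t(n)R(n)U(n)\big)\ge(1-\varepsilon)\lambda_i(R(n)),\qquad i=1,\dots,L,$$

*at a cost of $\tilde O(N^{\omega-1}+NL)$ operations per sample.*

**Proof:** Put $\delta=\varepsilon/10$ and $\eta=\delta/(4N)$, and write $A=A(n)$, $\lambda_i=\lambda_i(A)$. Theorem 1 supplies $\hat\lambda_i$ within a factor $e^{\pm\delta}$ of $\lambda_i$. Start from any orthonormal $U$, and update $AU$ at cost $O(NL)$ per sample. The matrix $U^tAU$ is updated likewise.

After each sample, diagonalize $U^tAU$ with tolerance $\eta$, obtaining $\theta_1\ge\dots\ge\theta_L\ge1$. If $\theta_i\ge e^{-5\delta}\hat\lambda_i$ for all $i$, then $U$ has the required accuracy. Otherwise some $i$ has $\theta_i<e^{-4\delta}\lambda_i$. We then make the following repair and test again.

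Let $S$ contain the first $i-1$ computed eigenvectors, mapped into $\mathbb R^N$ by $U$. Put $\tau=\theta_i-2\eta>0$, so that $S^t(A-\tau I)S\succ0$. The subspace

$$\mathcal X=\{x:S^t(A-\tau I)x=0\}$$

has codimension $i-1$. The restriction of $A$ to $\mathcal X$ therefore has largest eigenvalue at least $\lambda_i$. By (F3) we find a unit $x\in\mathcal X$ with $x^tAx\ge e^{3\delta}\theta_i$. Replace $U$ by the $L$ leading eigenvectors of $A$ restricted to $\operatorname{span}(U,x)$, computed with tolerance $\eta$. Since $A$ is $A(0)$ plus fewer than $N$ rank-one terms, the repair costs $\tilde O(N^2)$.

To count the repairs, let $x_\perp$ be the component of $x$ orthogonal to $S$. It is nonzero, because $x\in\mathcal X$ and $x^t(A-\tau I)x>0$. For $z$ in the range of $S$,

$$(x-z)^tA(x-z)=x^t(A-\tau I)x+z^t(A-\tau I)z+\tau\|x-z\|^2\ge(x^tAx)\|x_\perp\|^2.$$

By the Schur complement formula, the determinant of $A$ restricted to $\operatorname{span}(S,x)$ is thus at least

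$$(x^tAx)\det(S^tAS)\ge e^{3\delta}(1-\eta)^N\theta_1\cdots\theta_i.$$

By interlacing, the same bound holds for the product of the $i$ largest eigenvalues on $\operatorname{span}(U,x)$. The next $L-i$ eigenvalues there are at least those on $\operatorname{span}(U)$. The last diagonalization loses at most another factor $(1-\eta)^N$. Hence a repair multiplies $\det(U^tAU)$ by at least $e^{2\delta}$.

Samples never decrease this determinant, and by (3) it lies in $[1,\Gamma^L]$. An epoch therefore has $\tilde O(L)$ repairs, which cost $\tilde O(NL)$ per sample. ∎

### 3.2 Noise subspace tracking

Occasional repair does not suffice here. A strong sample can ruin the current noise vector while leaving $\lambda_N$ unchanged, and this can happen at every step. We therefore keep nested reserves of candidate vectors, and consult the large reserves rarely.

Let $f(M)$ be the sum of the $L$ smallest eigenvalues of $M$. Suppose the $d\times d$ matrix $M$ is given in diagonalized form, and let $\mu$ be its $L$-th smallest eigenvalue. For $k\ge L+\ell$, the *thinning* of $M$ is computed as follows.

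1. Let $\mathcal E_0$ be spanned by the $L$ lowest eigenvectors. Group the other eigenvectors into $\mathcal E_1,\dots,\mathcal E_m$, according as their eigenvalue minus $\mu$ lies in $[0,\delta]$, $(\delta,2\delta]$, $(2\delta,4\delta]$, and so on.
2. Keep $\mathcal E_0$. In every other $\mathcal E_b$ keep a uniformly random subspace $\mathcal F_b$ of dimension $\min(\dim\mathcal E_b,s)$, where $s=\lceil16k\rceil$.
3. Return an orthonormal basis $V$ of the sum of the kept subspaces.

Clearly $f(V^tMV)=f(M)$. The next lemma shows that the thinned problem can deteriorate only if the original one does.

**Lemma 2** *Fix a subspace $\mathcal Y$ of dimension at most $k$, and put $\rho=3d/k$. Except with probability $4me^{-\ell/2}$, every $\Delta\succeq0$ with range in $\mathcal Y$ satisfies*

$$f\big(V^t(M+\Delta)V\big)-f(M)\le2(1+\rho)\big[f(M+\Delta)-f(M)\big]+\delta L.\tag{7}$$

**Proof:** Let $X$ be an orthonormal $d\times L$ matrix attaining $f(M+\Delta)$, and let $X_b$ be its projection on $\mathcal E_b$. On $\mathcal E_0$ define $D_0=\mu I-M\succeq0$ and $P=X_0X_0^t\preceq I$. Since $f(M)=L\mu-\operatorname{tr}D_0$,

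$$f(M+\Delta)-f(M)=\operatorname{tr}D_0(I-P)+\sum_{b\ge1}e_b+\operatorname{tr}X^t\Delta X,\tag{8}$$

where $e_b=\operatorname{tr}X_b^t(M-\mu I)X_b$. All terms are nonnegative. We shall move $X$ into the kept subspaces without changing its inner products with $\mathcal Y$.

Suppose $\dim\mathcal E_b>s$, and let $\mathcal W_b$ be the projection of $\mathcal Y$ on $\mathcal E_b$. Write $\mathcal F_b$ as the range of a standard Gaussian matrix $G$. By (F2), $\|G\|\le3\sqrt d$ and $\|G^tw\|\ge\frac12\sqrt s\,\|w\|$ on $\mathcal W_b$. So the projection of any $w\in\mathcal W_b$ on $\mathcal F_b$ has squared norm at least $\|w\|^2/\rho$.

It follows that for $x\in\mathcal E_b$, the shortest vector of $\mathcal F_b$ with the same inner products with $\mathcal W_b$ has squared norm at most $\rho\|x\|^2$. This vector depends linearly on $x$ and is orthogonal to $\mathcal F_b\cap\mathcal W_b^\perp$, a space of dimension at least $s-k\ge L$. Apply this map to $X_b$, and add an isometric copy of $X_b$ lying in $\mathcal F_b\cap\mathcal W_b^\perp$. The resulting matrix $\tilde X_b$ satisfies

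$$X_b^tX_b\preceq\tilde X_b^t\tilde X_b\preceq(1+\rho)X_b^tX_b.$$

For all other blocks put $\tilde X_b=X_b$, and let $\tilde X=\sum_b\tilde X_b$. Then $\tilde X^t\Delta\tilde X=X^t\Delta X$. The Gram matrix $K=\tilde X^t\tilde X$ satisfies $I\preceq K\preceq I+\rho(I-X_0^tX_0)$. Using $\tilde XK^{-1/2}$ as a trial basis,

$$f\big(V^t(M+\Delta)V\big)\le L\mu+\operatorname{tr}X^t\Delta X+\sum_{b\ge0}\operatorname{tr}K^{-1}\tilde X_b^t(M-\mu I)\tilde X_b.$$

The term $b=1$ is at most $\delta L$, because $\tilde X_1^t\tilde X_1\preceq K$. A term with $b\ge2$ is at most $2(1+\rho)e_b$. Finally, $K^{-1}\succeq I-\rho(I-X_0^tX_0)$, so the term $b=0$ is at most

$$-\operatorname{tr}D_0P+\rho\operatorname{tr}D_0(P-P^2)\le-\operatorname{tr}D_0+(1+\rho)\operatorname{tr}D_0(I-P).$$

Summing and comparing with (8) gives (7). ∎

**The algorithm.** Put $\delta=\varepsilon/(10\log_2N)$. Let $m=O(\log(\Gamma/\delta))$ bound the number of groups for positive matrices of norm at most $\Gamma+1$. Define

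$$r=(400m)^{1/(\omega-2)},\qquad h_j=N/r^j.$$

Let $J$ now be the largest $j$ with $h_j\ge L+\ell$, or $0$ if there is none.

Level $j$ stores an orthonormal basis $V_j$, a matrix $M_j$ and a reference value $\varphi_j$. To *refresh* it, we add $V_j^tyy^tV_j$ to $M_j$ for all samples $y$ it has not yet absorbed, and replace the result by its diagonalization. The tolerance is chosen so that all tolerances in an epoch sum to at most $\delta$. A refreshed level has *expired* if

$$f(M_j)>(1+3\delta)\varphi_j\quad\text{or its age exceeds }h_j\text{ samples}.$$

To *create* level $j\ge1$, we thin $M_{j-1}$ with $k=h_j$ and set

$$V_j=V_{j-1}V,\qquad M_j=V^tM_{j-1}V,\qquad\varphi_j=f(M_{j-1}).$$

We then replace $M_j$ by its diagonalization.

An epoch starts with $V_0=I$, with $M_0$ the diagonalization of $A(0)$ and $\varphi_0=f(M_0)$, and with the creation of levels $1,\dots,J$. After each sample we refresh levels $J,J-1,\dots$ until we reach one that has not expired, and then recreate all levels of higher index. If level 0 expires, we renew it by resetting $\varphi_0=f(M_0)$. The output is $U=V_JC$, where $C$ holds the $L$ lowest eigenvectors of $M_J$.

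**Theorem 3** *In Model I, for $L^{\omega-1}\le N$, this algorithm maintains an orthonormal $N\times L$ matrix $U(n)$ with*

$$\operatorname{tr}U^t(n)R(n)U(n)\le(1+\varepsilon)(\lambda_{N-L+1}+\dots+\lambda_N),$$

*at a cost of $\tilde O(N^{\omega-1}+NL)$ operations per sample. The basis is stored as the product of an $N\times\tilde O(L)$ and an $\tilde O(L)\times L$ matrix, so it can be applied to a vector in $\tilde O(NL)$ operations.*

**Proof:** Diagonalization only increases a matrix. Hence $M_j\succeq V_j^tAV_j\succeq I$, with $A$ taken at the last refresh or creation of level $j$. In particular $\varphi_j\ge L$, so a newly created level has not expired. After each sample is processed,

$$\operatorname{tr}U^tA(n)U\le f(M_J)\le(1+3\delta)^Jf(M_0).$$

Since $A$ increases with time, $f(M_0)\le f(A(n))+\delta L\le(1+\delta)f(A(n))$. This proves the accuracy claim.

For the cost, we count how often level $j$ is created during one life of level $j-1$. Level $j-1$ has dimension at most $18mh_{j-1}$, so Lemma 2 applies with $\rho\le54mr$. We take $\mathcal Y$ to be spanned by the projections of the next $\lfloor h_j\rfloor$ samples, which are independent of the thinning.

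Apart from the last one, at most $r$ copies of level $j$ expire through age. For any other copy that expires, the left side of (7) is at least $3\delta\varphi_j-\delta L$. Since $\varphi_j\ge\varphi_{j-1}\ge L$, the ensuing refresh raises $f(M_{j-1})$ by at least

$$\frac{\delta\varphi_{j-1}}{2(1+\rho)}.$$

Level $j-1$ survives at most $6(1+\rho)$ such increases. The number of copies is thus at most

$$r+6(1+\rho)+1\le400mr=r^{\omega-1}.$$

By (3), level 0 is renewed $\tilde O(1)$ times in an epoch. Level $j$ is therefore created $\tilde O(r^{j(\omega-1)})$ times.

A copy of level $j$ lives for at most $h_j+\dots+h_J+1=O(h_j)$ samples. Its creation, together with the refresh of level $j-1$ that ends its life, costs

$$\tilde O(Nh_{j-1}^{\omega-1})=\tilde O(N^\omega r^{-j(\omega-1)}),$$

because $r=\tilde O(1)$. The total is $\tilde O(N^\omega)$ per epoch. In addition, level $J$ has dimension $\tilde O(L)$ and is refreshed at every sample, at cost $\tilde O(NL+L^\omega)=\tilde O(NL)$. ∎

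Theorem 3 also controls the projection error used in [1]. If there is a gap and $P_*$ is the exact noise projector, then

$$\|UU^t-P_*\|_F^2\le\frac{2\operatorname{tr}R(UU^t-P_*)}{\lambda_{N-L}-\lambda_{N-L+1}}\le\frac{2\varepsilon L\lambda_{N-L+1}}{\lambda_{N-L}-\lambda_{N-L+1}}.$$

This bound depends on the relative gap and not on the power of the strongest source.

## 4. LOWER BOUNDS

### 4.1 Matrix multiplication is necessary

The appearance of $\omega$ in Theorem 3 cannot be avoided, even for a single vector and constant accuracy.

**Theorem 4** *Suppose an algorithm achieves the guarantee of Theorem 3 for $L=1$, $\beta=1$, $R(0)=I$ and $\varepsilon=1/2$, with $\tilde O(N^a)$ operations per sample, where $a\ge1$. Then, for every $w>1+a$, a randomized algorithm multiplies $p\times p$ matrices with entries in $[-1,1]$, to within $2^{-b}$, in $p^w\,\mathrm{poly}(b)$ operations.*

**Proof:** Let $\omega_0$ be the infimum of the achievable exponents $w$, and suppose $\omega_0>1+a\ge2$. Failure probabilities of products can be made negligible by taking entrywise medians of repeated runs.

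We first compute $FG$, where $F$ is $p\times p$, $G$ is $p\times q$ with $q\le p$, and both have norm at most $p$. Run the tracker on vectors $(x,v,z)\in\mathbb R^q\times\mathbb R^p\times\mathbb R^p$, so $N=2p+q$. For a large $\Lambda$, feed it the $2p$ rows of the linear map

$$(x,v,z)\mapsto\Lambda\,(v-Gx,\ z-Fv).$$

Draw independent standard Gaussian $g_1,\dots,g_q\in\mathbb R^q$, and feed it $\Lambda(g_i,0,0)$ for $i<q$. Let $(x_i,v_i,z_i)$ be its output after $i-1$ of these last samples.

Fewer than $N$ samples are used, so $\lambda_N=1$ throughout. Every output therefore has inner product at most 1, in absolute value, with each sample already read. Writing $\pi$ for a suitable fixed power of $p$, we get

$$\|z_i-FGx_i\|\le\pi/\Lambda,\qquad\|x_i\|\ge1/\pi,\qquad|g_l^tx_i|\le1/\Lambda\quad(l<i).$$

The tracker produces $x_i$ before it sees $g_i$. After enlarging $\pi$, it follows that $|g_i^tx_i|\ge1/\pi$ for all $i$, with high probability. Thus the matrix $[g_l^tx_i]$ is within $q/\Lambda$ of a triangular matrix of norm at most $\pi$ and determinant of modulus at least $\pi^{-q}$. Such a matrix has $\lceil q/2\rceil$ singular values of size at least $\pi^{-3}$. Hence $X=[x_1\cdots x_q]$ has $\lceil q/2\rceil$ singular values of size at least $p^{-O(1)}$.

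Diagonalize $XX^t$. Let $W_1,D_1$ hold its $\lceil q/2\rceil$ leading eigenpairs and $W_2$ the remaining eigenvectors. Up to the working error,

$$FG=[z_1\cdots z_q]\,X^tW_1D_1^{-1}W_1^t+F(GW_2)W_2^t.$$

The matrix $GW_2$ has at most $q/2$ columns, and we compute $F(GW_2)$ in the same way. There are $O(\log p)$ rounds, and each amplifies errors by $p^{O(1)}$. So it suffices to take $\log\Lambda$ and the number of working bits to be $\mathrm{poly}(b,\log p)$. By the last sentence of (F1), the total cost is

$$(p^{1+a}+pq^{\omega_0-1})\,p^{o(1)}\,\mathrm{poly}(b).$$

A square product consists of $\lceil p/q\rceil$ such products. With $q=\lceil p^{1-\gamma}\rceil$, its exponent is

$$\max\{1+a+\gamma,\ \omega_0-\gamma(\omega_0-2)\}.$$

This is smaller than $\omega_0$ for small $\gamma>0$, a contradiction. ∎

### 4.2 The effect of downdates

The weaker guarantee in Model II is necessary under the online matrix–vector (OMv) conjecture. This conjecture implies the following [22]. Even after polynomial preprocessing of a $p\times p$ zero-one matrix $B$, no bounded-error algorithm decides whether $u^tBv>0$, for $p$ successively presented pairs of zero-one vectors, in total time $p^{3-\Omega(1)}$.

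**Theorem 5** *Assume the OMv conjecture. No word-RAM algorithm for Model II, with polynomial preprocessing and amortized time $N^{2-\Omega(1)}$ per sample, maintains $\lambda_N$ within a factor 2. This holds even if every $R(n)$ is positive definite with condition number $N^{O(1)}$.*

**Proof:** Let $N=2p$ and $R(0)=I+N^{-5}H$, where $H=\begin{bmatrix}0&B\\B^t&0\end{bmatrix}$. For a nonzero query let $w=(u,v)/\|(u,v)\|$. Subtract $(1-N^{-7})ww^t$, read the estimate, and add the same term back. Since $\|N^{-5}H\|\le N^{-4}$, the intermediate matrix has

$$\lambda_N=N^{-7}+N^{-5}w^tHw+O(N^{-8}).$$

Here $w^tHw=0$ if $u^tBv=0$, and $w^tHw\ge2/N$ otherwise. A factor 2 approximation separates the two cases for large $N$. Rounding the inputs to $O(\log N)$ bits does not affect this. ∎

## 5. CONCLUSION

For data fixed in advance, the whole spectrum of a covariance matrix can be followed at every instant with $\tilde O(N^{1.372})$ amortized operations per sample. For growing and exponential windows the accuracy is relative, and the condition number enters only through logarithms. For these windows and $N^{0.372}\le L\le N^{0.728}$, both subspace types are tracked at cost $\tilde O(NL)$. Up to the hidden factors, this is the cost of the low complexity class. For one noise vector, any improvement of the exponent would improve matrix multiplication.

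These are complexity results: with classical multiplication they save no operations, and the hidden factors are large. We have not analyzed the trackers in floating-point arithmetic. We also do not know whether the exponent $\omega-1$ is optimal for eigenvalues alone or for the signal subspace.
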